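# Time Reversal and the Number of Factors in Term Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, how many statistically relevant factors the covariation of a stationary bond market can have. The answer does not involve the number of random drivers. It depends on the predictability of returns and on the asymmetry of the dynamics under time reversal. When both vanish, the leading yield factors are necessarily level, slope and curvature, and they explain more than 99.4% of the variation between one and ten years. For Heath–Jarrow–Morton models with bounded coefficients we bound the unexplained variation by the entropy production of the forward curve, at the optimal rate.

## 1. Introduction

We prove sharp bounds for the number of statistically relevant factors in an arbitrage-free bond market. The aim is to explain why yields appear to have three factors, and what it means when finer measurements reveal many more.

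Let $P_t(x)$ be the price at time $t$ of a zero coupon bond with time to maturity $x\in[0,M]$, and let $f_t=-\partial_x\log P_t$ be the forward curve. In the framework of Heath, Jarrow and Morton [9],
$$df_t=\partial_xf_t\,dt+dX_t,$$
where the driver $X$ is a possibly infinite-dimensional semimartingale. Schroers [18] showed that its quadratic covariation $[X,X]$ can be measured from difference returns, the returns on long–short positions in bonds of adjacent maturities. He proposed to count the relevant drivers by the eigenvalues of this operator. In his data, three factors explain more than 99.7% of the variation of log bond returns, in line with Litterman and Scheinkman [12]. Yet fourteen are needed for 99% of the long-run covariation of difference returns.

Absence of arbitrage explains neither number, since every covariance operator is the covariation of some arbitrage-free Gaussian model. We show that in a stationary market the count is controlled by two time series quantities. The *predictability* $\Lambda$ measures how well the current curve forecasts returns, and vanishes under the expectations hypothesis. The *irreversibility* $\beta$ measures the lead–lag asymmetry between maturities, and vanishes if the dynamics look the same backwards in time.

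Our main result is that the largest possible number of factors needed on $[x_0,M]$, if a fraction $\varepsilon$ of the total variation may remain unexplained, is of exact order
$$\log\frac{eM}{x_0}\,\log\frac1\varepsilon\;+\;\beta\sqrt{M\log\frac1\varepsilon}\;+\;\Lambda(\Lambda+\beta)M .\tag{1.1}$$
No Markov property, no smoothness in maturity and no bound on the dimension of $X$ is assumed, and $X$ may jump.

If $\beta=\Lambda=0$, we recover the findings of [12] with explicit constants, for any number of drivers. In this case eight factors also suffice for the difference returns studied in [18], so the fourteen found there lie outside this whole class. For general stochastic volatility we prove a version of (1.1) with the maximal Sharpe ratio in place of $\Lambda$. We also show that $d$ relevant factors require an entropy production of order $d^2$, and that a market driven by one Brownian motion attains this order. A factor count therefore carries information about predictability and the direction of time, but it does not identify the number of Brownian drivers.

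The intuition is that a shock to a narrow band of maturities is news about a particular future date. An economy that produces such news must be able to keep time, and an accurate clock is irreversible.

Earlier explanations of the three factors start from properties of the cross-section. Lord and Pelsser [13] derive their shapes from total positivity of the correlation matrix. Crump and Gospodinov [3] trace them to high local correlation, and Filipović, Pelger and Ye [4] to smoothness. Here such properties are derived from the dynamics.

For $\beta=\Lambda=0$ the covariation turns out to be a positive Hankel kernel, as is familiar for reversible Markov processes. Fast eigenvalue decay for positive Hankel matrices is due to Beckermann and Townsend [2], and we use their estimate of Zolotarev numbers. Our derivative estimates adapt the energy method behind the analyticity of semigroups generated by sectorial forms [10]. The cost of accurate clocks is a theme of stochastic thermodynamics [1, 14, 15], which treats the precision of a current or the coherence of an oscillation. From it we borrow the short-time uncertainty relation [16]. We know of no earlier bound on a number of factors in terms of irreversibility.

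Section 2 introduces the setting. Section 3 contains the results, and Section 4 relates them to the data in [18]. Assumptions and proofs are collected in the appendix.

### 1.1. Technical preliminaries and notation

Fix $0<x_0<M$. Test functions $\phi,\psi$ belong to $C_c^\infty(0,M)$. We write $G\phi=-\phi'$ and $g[\phi]=\int g\phi\,dx$. For an operator $Q$ on $L^2(0,M)$ we put $Q(\phi,\psi)=\langle Q\phi,\psi\rangle$ and $Q(\phi)=Q(\phi,\phi)$.

Let $Q$ be positive and of trace class. A *volatility curve* for $Q$ is a square integrable function $s$ on $(0,M)$, with values in a Hilbert space, such that $Q(\phi,\psi)=\langle s[\phi],s[\psi]\rangle$. One exists by the spectral theorem. The kernel of $Q$ is then $q(x,y)=\langle s(x),s(y)\rangle$, and $\operatorname{tr}Q=\int|s|^2$.

Let $\tau_d(Q)$ be the sum of all but the $d$ largest eigenvalues of $Q$ compressed to $L^2(x_0,M)$. For a matrix, no compression is made. For every orthogonal projection $\Pi$ of rank at most $d$ in $L^2(x_0,M)$,
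$$\tau_d(Q)\le\int_{x_0}^M|s-\Pi s|^2dx.\tag{1.2}$$
The number of factors at tolerance $\varepsilon$ is
$$D(\varepsilon)=\min\{d\ge0:\tau_d(Q)\le\varepsilon\operatorname{tr}Q\}.$$

## 2. Stationary Arbitrage-Free Bond Market Dynamics

We work under the real-world measure. Write $X_t=\int_0^t\alpha_u\,du+N_t$ with a martingale $N$. We use the forward curve equation in its weak form on $(0,M)$,
$$df_t[\phi]=a_t[\phi]\,dt+dN_t[\phi],\qquad a_t[\phi]:=f_t[G\phi]+\alpha_t[\phi].\tag{2.1}$$
The market is stationary in the sense of Assumption A.1. The covariance operator of $f_t$ is $C$, and the mean covariation is $Q=\mathbb E[X,X]_1$. For continuous $X$, this is the target of the long-time estimator in [18].

If $dN_t(x)=\langle\sigma_t(x),dW_t\rangle$ for a cylindrical Wiener process $W$, the no-arbitrage condition of [9] reads
$$\alpha_t(x)=\langle\sigma_t(x),v_t(x)+\lambda_t\rangle,\qquad v_t(x)=\int_0^x\sigma_t(y)\,dy.\tag{2.2}$$
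Here $\lambda$ is the market price of risk, and $|\lambda_t|$ bounds all instantaneous Sharpe ratios.

Define
$$R(\phi,\psi)=\operatorname{Cov}(\alpha_0[\phi],f_0[\psi]),\qquad
A(\phi,\psi)=\lim_{h\downarrow0}\frac{\mathbb E\big[f_h[\phi]f_0[\psi]-f_0[\phi]f_h[\psi]\big]}{2h}.$$
The **predictability** $\Lambda$ and the **irreversibility** $\beta$ are the smallest constants in $[0,\infty]$ such that, for all $\phi,\psi$,
$$|R(\phi,\psi)|\le\Lambda\sqrt{Q(\phi)C(\psi)},\qquad|A(\phi,\psi)|\le\beta\sqrt{Q(\phi)C(\psi)}.\tag{2.3}$$
With $H$ denoting relative entropy, the **entropy production** is
$$\mathcal E=\liminf_{h\downarrow0}\frac1h\,H\big(\operatorname{Law}(f_0,f_h)\,\big|\,\operatorname{Law}(f_h,f_0)\big).$$

**Lemma 2.1.** *Under Assumption A.1 the limit $A$ exists, and*
$$C(G\phi,\psi)+\tfrac12Q(\phi,\psi)=A(\phi,\psi)-R(\phi,\psi).\tag{2.4}$$
*If $f$ is Gaussian, then $\beta^2\le\mathcal E/2$. If $|f|\le K$ and $\mathcal E<\infty$, then*
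$$|A(\phi,\psi)|\le K\|\psi\|_{L^1}\sqrt{\mathcal E\,Q(\phi)/2}.\tag{2.5}$$

**Remark 2.2** (On the two constants). Regress a return $X_h[\phi]$ on a functional $f_0[\psi]$ of the current curve. Then $\Lambda^2$ is the supremum over $\phi,\psi$ of the limit of $h^{-1}$ times the coefficient of determination. Constant term premia do not contribute. For deterministic volatility, (2.2) gives $\Lambda^2\le\mathbb E|\lambda_0-\mathbb E\lambda_0|^2$.

If $f$ is time-reversible, then $\beta=\mathcal E=0$. Both $\beta$ and $\Lambda$ are finite whenever $f$ is an affine function of finitely many factors, $\alpha-\mathbb E\alpha$ lies in the span of their loadings, and their mean covariation is invertible.

**Example 2.3** (Superposition of Vasicek factors). Let $\mu$ be a measure on $(0,\infty)$ with $\int\kappa^{-1}\mu(d\kappa)<\infty$. Let $\sigma(x)\in L^2(\mu)$ be the function $\kappa\mapsto e^{-\kappa x}$, and put
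$$f_t(x)=-\tfrac12|v(x)|^2+\int_{-\infty}^t\langle\sigma(x+t-u),dW_u\rangle .$$
Then (2.1) and (2.2) hold with $\lambda=0$, and
$$q(x,y)=\int e^{-\kappa(x+y)}\mu(d\kappa),\qquad\operatorname{Cov}(f_h(x),f_0(y))=\int e^{-\kappa(x+y+h)}\frac{\mu(d\kappa)}{2\kappa}.$$
The lagged covariance is symmetric and $\alpha$ is deterministic, so $\beta=\Lambda=0$. There are infinitely many drivers if $\mu$ has infinite support.

**Example 2.4** (Nonlinear factor models). Let $f_t$ be a smooth function of a stationary diffusion $dZ=(b-\nabla V)(Z)\,dt+dW$ on a torus, where $b,V$ are smooth and $\operatorname{div}(be^{-2V})=0$. The antisymmetric part of its generator is $b\cdot\nabla$. Hence $\beta\le\sup|b|$ in every dimension.

## 3. Bounds for the Number of Factors

### 3.1. The maximal number of factors

For $k\in\mathbb N$ put
$$\mathcal N_k(\beta,\Lambda)=k\log\frac{eM}{x_0}+\beta\sqrt{kM}+\Lambda(\Lambda+\beta)M .$$

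**Theorem 3.1.**

*(i) Under Assumption A.1, if $\beta,\Lambda<\infty$, then for all $k\in\mathbb N$*
$$D(4^{-k})\le30\,\mathcal N_k(\beta,\Lambda).$$

*(ii) There is a universal $c>0$ with the following property. For all $\beta_0,\Lambda_0\ge0$, $k\ge3$ and $x_0\le M/2$, some stationary arbitrage-free Gaussian market has $\beta\le\beta_0$, $\Lambda\le\Lambda_0$ and*
$$D(4^{-k})+1\ge c\,\mathcal N_k(\beta_0,\Lambda_0).$$

The loadings that achieve (i) are piecewise polynomials which depend only on $k,\beta,\Lambda,x_0$ and $M$. Part (ii) also shows that the cutoff $x_0$ is needed.

The upper bound comes from a regularity result. Define
$$\theta_k(x)=\frac{2k}x+2\Lambda^2,\qquad b_k(x)=2\sqrt{\theta_k(x)\big(\theta_k(x)+(\beta+\Lambda)^2\big)}.\tag{3.1}$$

**Theorem 3.2.** *Under Assumption A.1, if $\beta,\Lambda<\infty$, then $q$ is real analytic on $(0,M)^2$, and for all $k\in\mathbb N$*
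$$\int_0^M\frac{(\partial_x^k\partial_y^kq)(x,x)}{b_k(x)^{2k}}\,dx\le\int_0^Mq(x,x)\,dx.\tag{3.2}$$

Thus $b_k(x)$ limits the frequencies that shocks can contain near maturity $x$, and (1.1) is the order of its integral. For $\beta=\Lambda=0$ the natural maturity scale is $\log x$, the scale that Le Coz and Bouchaud [11] find empirically. In the other direction, consider a stationary Gaussian random field model with shock correlation $e^{-|x-y|}$, as in [7]. If $\Lambda<\infty$, then Theorem 3.2 and Lemma 2.1 force $\beta=\mathcal E=\infty$.

**Remark 3.3** (Without stationarity). Let $f_0$ be deterministic, and let the second moments of $f_t,\alpha_t,N_t$ grow at most polynomially. Define $C$ and $R$ by averaging over $t$ with density $T^{-1}e^{-t/T}$, and put $Q=T^{-1}\mathbb E\int_0^\infty e^{-t/T}d[X,X]_t$. Let $A$ be the antisymmetric part of the average of $\operatorname{Cov}(a_t[\phi],f_t[\psi])$. By Itô's formula the symmetric part is $(C/T-Q)/2$. Theorem C.1 below therefore applies to the pair $(C,Q+C/T)$. So Theorem 3.1(i) persists with $\Lambda+T^{-1/2}$ in place of $\Lambda$ and $\operatorname{tr}(Q+C/T)$ in place of $\operatorname{tr}Q$.

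### 3.2. Level, slope and curvature

When both constants vanish, Example 2.3 describes all possible covariations, and the bounds become explicit.

**Theorem 3.4.** *Let Assumption A.1 hold with $\beta=\Lambda=0$.*

*(i) There is a measure $\nu$ on $[0,\infty)$ such that the kernels of $C$ and $Q$ are*
$$\int e^{-\kappa(x+y)}\nu(d\kappa)\qquad\text{and}\qquad\int2\kappa\,e^{-\kappa(x+y)}\nu(d\kappa).$$

*(ii) Take maturities $0<a\le x_1<\dots<x_m\le b\le M$, with $a<b$, and weights $w_i>0$. Let $Y$ be the matrix with entries $w_iw_j\,T(1_{[0,x_i]},1_{[0,x_j]})$, where $T=C$ or $T=Q$. Then*
$$\tau_d(Y)\le16\exp\Big(-\frac{\pi^2d}{\log(4b/a)}\Big)\operatorname{tr}Y.$$
*The positive eigenvalues of $Y$ are simple, and the eigenvector of the $j$th largest has exactly $j-1$ sign changes.*

*(iii) Divide $[0,M]$ into $n\ge2$ equal intervals $I_j$. The covariation matrix $Q_n=(Q(1_{I_i},1_{I_j}))_{i,j}$ of difference returns satisfies*
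$$\tau_d(Q_n)\le4e\exp\Big(-\frac{\pi^2d}{\log(16n)}\Big)\operatorname{tr}Q_n.$$

Part (ii) covers yields and log prices, levels and returns, and both covariance and correlation matrices. For $b/a=10$ and $d=3$ the bound is below $0.0053\operatorname{tr}Y$. The proof gives more: three fixed bonds, with hedge ratios that do not depend on the market, remove over 99.4% of the log return covariation of every bond between one and ten years.

**Example 3.5** (Example 2.3 ctn.). With deterministic volatility, $Q$ is unchanged by an equivalent change of measure. The conclusions of Theorem 3.4 about $Q$ therefore hold for the volatility of Example 2.3 under any market price of risk.

### 3.3. Stochastic volatility and bounded Sharpe ratios

With stochastic volatility, the convexity term $\langle\sigma,v\rangle$ in (2.2) is random, and a bound on Sharpe ratios need not make $\Lambda$ finite. The next result avoids $\Lambda$. Let $\beta_P$ be the irreversibility of the discount curve, defined by (2.3) with $P$ in place of $f$ in $A$, $C$ and $Q$. It vanishes for reversible markets and is at most $\sup|b|$ in Example 2.4.

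**Theorem 3.6.** *Let Assumption A.2 hold, so that $|f|\le K$, $|\sigma|\le\bar\sigma$ and $|\lambda|\le\bar\lambda$. Suppose $\beta_P<\infty$. There is a constant $C_0$, depending only on $K,\bar\sigma$ and $M$, such that for all $k\in\mathbb N$*
$$\tau_d(Q)\le C_04^{-k}\qquad\text{whenever}\qquad d\ge C_0\,k\,\mathcal N_k(\beta_P,\bar\lambda).$$

In a reversible market, many factors thus force high Sharpe ratios, whatever the number of state variables.

### 3.4. Entropy production

Even $\beta_P$ may be infinite. A bound on the entropy production alone still gives a polynomial rate.

**Theorem 3.7.** *Let Assumption A.2 hold and put $\Lambda_1=\bar\lambda+M\bar\sigma$.*

*(i) For all $d\in\mathbb N$,*
$$\tau_d(Q)\le111\,\Big(\log\frac M{x_0}+\Lambda_1^2M\Big)^2\;\frac{\operatorname{tr}Q+K^2M\mathcal E}{d^2}.$$

*(ii) Let $x_0=M/2$. There is a universal $c>0$ with the following property. For all $\mathcal E_0>0$ and integers $d\ge\sqrt{M\mathcal E_0}$, some market driven by one Brownian motion satisfies Assumption A.2 with $K>0$, $\bar\lambda=0$ and $\Lambda_1^2M\le1$, and has*
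$$\mathcal E\le\mathcal E_0,\qquad\tau_d(Q)\ge c\,\frac{K^2M\mathcal E_0}{d^2}.$$

## 4. Consequences for the Empirical Analysis of Bond Market Data

The study in [18, Section 5] uses $M=10$ and about $n=2500$ maturities. If $\beta=\Lambda=0$, Theorem 3.4(iii) says that eight factors leave less than 0.64% of the covariation unexplained, and thirteen leave less than 0.007%. The long-run estimate in [18] still leaves 1% after thirteen factors.

That estimate excludes jumps. But the continuous covariation is dominated by $Q$, so jumps could close the gap only if they carried over 99% of the total variation. Taken at face value, the estimate is incompatible with every stationary market that has $\beta=\Lambda=0$, however many drivers it has. This compares a point estimate with a population bound. It is not a formal test, and it is conditional on the smoothing of the data.

Inequality (3.2) restricts $(\beta,\Lambda)$ using the covariation alone. It resembles the bound of Hansen and Jagannathan [8], but requires no estimate of a mean return. For example, the simulation in [18, Section 4] uses the kernel $e^{-50(x-y)^2}$ on $[0,10]$. For this kernel, (3.2) with $k=1$ reads $\int_0^{10}b_1^{-2}\le0.1$. Two special cases follow.

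- If $\beta=0$ and $\Lambda\le1$, then $b_1^2\le48$ on $[2,10]$, which violates the inequality.
- If $\Lambda=0$ and $\beta\le7$, then $b_1^{-2}\ge x^2/(16+400x)$, whose integral exceeds $0.12$.

A stationary market with this covariation therefore has $\Lambda>1$ if it is reversible, and $\beta>7$ if it satisfies the expectations hypothesis.

### 4.1. Concluding remarks

Infinitely many drivers can produce three factors, and one driver can produce arbitrarily many. What a large factor count requires is predictability or irreversibility, in the amounts given by (1.1).

The constants 30 and 111 are not optimized, and for numerical purposes Theorems 3.2 and 3.4 are more useful. We do not know whether the additional factor $k$ in Theorem 3.6 is necessary.

## Appendix A. Technical Assumptions

**Assumption A.1.** The adapted $L^2(0,M)$-valued processes $f$ and $\alpha$ are jointly stationary with finite second moments, and (2.1) holds. The process $N$ is a square integrable càdlàg martingale in $L^2(0,M)$ with $\mathbb E[N_t\otimes N_t]=tQ$.

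**Assumption A.2.** Assumption A.1 holds with $dN_t(x)=\langle\sigma_t(x),dW_t\rangle$ and drift (2.2). The triple $(f,\sigma,\lambda)$ is stationary, and $f$ is continuous on $\mathbb R_+\times[0,M]$. There are constants with $|f_t(x)|\le K$, $|\sigma_t(x)|\le\bar\sigma$ and $|\lambda_t|\le\bar\lambda$.

## Appendix B. Proofs of Section 2

*Proof of Lemma 2.1.* Stationarity gives $\mathbb Ea_0[\phi]=0$. By (2.1),
$$\mathbb E\big[(f_h-f_0)[\phi]\,(f_h-f_0)[\psi]\big]=hQ(\phi,\psi)+O(h^{3/2}).\tag{B.1}$$
In particular $f_u[\psi]-f_0[\psi]=O(u^{1/2})$ in $L^2(\mathbb P)$. Hence
$$\Gamma_h(\phi,\psi):=\mathbb E\big[(f_h-f_0)[\phi]f_0[\psi]\big]=\int_0^h\mathbb E\big[a_u[\phi]f_0[\psi]\big]du=h\,\mathbb E\big[a_0[\phi]f_0[\psi]\big]+O(h^{3/2}).$$
The last expectation equals $C(G\phi,\psi)+R(\phi,\psi)$. By stationarity, $\Gamma_h(\phi,\psi)+\Gamma_h(\psi,\phi)$ is the negative of (B.1). The difference $\Gamma_h(\phi,\psi)-\Gamma_h(\psi,\phi)$ is the numerator in the definition of $A$. So $A$ exists and (2.4) holds. The same argument gives (2.4) when $C$ and $R$ are defined by second moments instead of covariances.

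The remaining claims are instances of the short-time uncertainty relation [16], whose proof we include. Let $p,\tilde p$ be the densities of the laws of $(f_0,f_h)$ and $(f_h,f_0)$ with respect to their sum. By symmetry, their relative entropy is
$$H_h=\frac12\int(p-\tilde p)\log\frac p{\tilde p}\ge\int\frac{(p-\tilde p)^2}{p+\tilde p}.$$
If $\xi(f_0,f_h)$ changes sign when its arguments are swapped, then $\mathbb E\xi=\frac12\int\xi(p-\tilde p)$. Cauchy–Schwarz gives
$$(\mathbb E\xi)^2\le\tfrac12H_h\,\mathbb E\xi^2.$$
Take $\xi=\frac12(f_0+f_h)[\psi]\,(f_h-f_0)[\phi]$, so that $\mathbb E\xi=hA(\phi,\psi)+o(h)$. If $|f|\le K$, then $\mathbb E\xi^2\le K^2\|\psi\|_{L^1}^2hQ(\phi)+o(h)$, which gives (2.5). If $f$ is Gaussian, center it first. Isserlis' formula then gives $\mathbb E\xi^2\le hC(\psi)Q(\phi)+o(h)$, so $\beta^2\le\mathcal E/2$. ∎

## Appendix C. Proofs of Section 3

We first prove a deterministic statement about pairs of operators and then deduce the results of Section 3.

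### C.1. An abstract approximation theorem

**Theorem C.1.** *Let $C,Q$ be positive trace class operators on $L^2(0,M)$, and let $s$ be a volatility curve for $Q$. Let $\beta,\Lambda\in[0,\infty)$ and $\gamma=\beta+\Lambda$. Suppose that $B(\phi,\psi):=C(G\phi,\psi)+\frac12Q(\phi,\psi)$ satisfies*
$$|B(\phi,\psi)|\le\gamma\sqrt{Q(\phi)C(\psi)},\qquad B(\phi,\phi)\le\Lambda\sqrt{Q(\phi)C(\phi)}.\tag{C.1}$$
*Then $s$ is real analytic on $(0,M)$, and for every $k\in\mathbb N$:*

*(a) $\int_0^Mb_k^{-2k}|s^{(k)}|^2\le\operatorname{tr}Q$.*

*(b) There is a partition of $[x_0,M]$ into $m$ intervals, with $km\le30\,\mathcal N_k(\beta,\Lambda)$, such that the projection $\Pi$ onto piecewise polynomials of degree less than $k$ satisfies*
$$\int_{x_0}^M|s-\Pi s|^2\le4^{-k}\operatorname{tr}Q.$$

*Proof.* (a) Let $\phi\in C_c^\infty(0,\delta)$ be a probability density, and put $\phi_x=\phi(\cdot-x)$ for $0\le x\le M-\delta$. Then $\partial_x\phi_x=G\phi_x$. Define
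$$s_\delta(x)=s[\phi_x],\qquad e_j(x)=Q(G^j\phi_x)^{1/2}=|s_\delta^{(j)}(x)|,\qquad c_j(x)=C(G^j\phi_x)^{1/2}.$$
The second condition in (C.1), applied to $G^j\phi_x$, gives
$$(c_j^2)'=2C(G^{j+1}\phi_x,G^j\phi_x)\le-e_j^2+2\Lambda e_jc_j\le-\tfrac12e_j^2+2\Lambda^2c_j^2.\tag{C.2}$$
The first, applied to $(G^{j-1}\phi_x,G^j\phi_x)$, gives $c_j^2\le\frac12e_{j-1}e_j+\gamma e_{j-1}c_j$. Therefore
$$c_j^2\le e_{j-1}e_j+\gamma^2e_{j-1}^2.\tag{C.3}$$

Fix $1\le j\le k$ and let $\omega=b_k^{-2j}$. This function is smooth on $[0,M]$ and vanishes at $0$. Since $xb_k(x)$ is nondecreasing, $\omega'\le(2k/x)\omega$. Multiply (C.2) by $\omega$ and integrate by parts over $[0,M-\delta]$. The boundary term at $M-\delta$ is nonpositive. Using (C.3), we obtain
$$\frac12\int\omega e_j^2\le\int\omega\theta_kc_j^2\le\frac14\int\omega e_j^2+\int\omega(\theta_k^2+\gamma^2\theta_k)e_{j-1}^2.$$
By (3.1) this says
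$$\int b_k^{-2j}e_j^2\le\int b_k^{-2(j-1)}e_{j-1}^2.$$
Iteration yields $\int b_k^{-2k}|s_\delta^{(k)}|^2\le\int|s_\delta|^2\le\operatorname{tr}Q$. Letting $\delta\to0$ proves (a), by weak lower semicontinuity.

On $[x,M]$ with $x>0$ we have $b_k\le L_xk$, where $L_x$ does not depend on $k$. So $\|s^{(k)}\|_{L^2(x,M)}\le(L_xk)^k\sqrt{\operatorname{tr}Q}$ for all $k$, which implies analyticity.

(b) Starting from $x_0$, choose consecutive intervals $J=[y,y+\ell]$ with $\ell=k/(e\,b_k(y))$, and cut the last one at $M$. Let $p_J$ be the Taylor polynomial of $s$ of degree $k-1$ at the midpoint of $J$. The integral form of the remainder and Young's inequality give
$$\|s-p_J\|_{L^2(J)}\le\frac{(\ell/2)^k}{k!}\|s^{(k)}\|_{L^2(J)}\le2^{-k}\|b_k^{-k}s^{(k)}\|_{L^2(J)}.$$
Here we used $k!\ge(k/e)^k$ and that $b_k$ decreases. Summing the squares and applying (a) gives the error bound.

It remains to count the intervals. Since $b_k(y)\ge4k/y$, we have $\ell\le y/(4e)$. As $xb_k(x)$ is nondecreasing, each uncut interval satisfies $\int_Jb_k\ge k/(e+\frac14)\ge k/3$. Hence $km\le k+3\int_{x_0}^Mb_k$. From $b_k\le2\theta_k+2\gamma\sqrt{\theta_k}$ we get
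$$\int_{x_0}^Mb_k\le4k\log\frac M{x_0}+4\Lambda^2M+4\sqrt2\,\gamma\sqrt{kM}+2\sqrt2\,\gamma\Lambda M.$$
With $2\Lambda\sqrt{kM}\le k+\Lambda^2M$, this gives
$$km\le10k+12k\log\frac M{x_0}+17\beta\sqrt{kM}+29\Lambda^2M+9\beta\Lambda M\le30\,\mathcal N_k(\beta,\Lambda).\qquad∎$$

### C.2. Formal proofs of Section 3

*Proof of Theorems 3.1(i) and 3.2.* By Lemma 2.1, $B=A-R$. Since $A(\phi,\phi)=0$, (2.3) implies (C.1). Apply Theorem C.1 and (1.2). ∎

*Proof of Theorem 3.1(ii).* We give one model for the first term of $\mathcal N_k$ and one for the sum of the other two. One of these two quantities is at least $\mathcal N_k/2$.

*First term.* In Example 2.3 take $\mu(d\kappa)=e^{-2x_0(\kappa-1/(2M))}d\kappa$ on $\kappa>1/(2M)$. Then
$$q(x,y)=\frac{e^{-(x+y)/(2M)}}{x+y+2x_0}.$$
Put $\ell=\log\frac{M+x_0}{2x_0}\ge\log\frac32$. We have $\operatorname{tr}Q\le\frac12(\ell+\log2)\le\frac32\ell$.

Let $T$ be the operator on $L^2(x_0,M)$ with kernel $1/(x+y+2x_0)$. The substitution $x+x_0=e^t$ makes $T$ unitarily equivalent to convolution with $1/(2\cosh(t/2))$ on an interval of length $\ell$. The Fourier multiplier is $\pi/\cosh(\pi\xi)\ge\pi e^{-\pi|\xi|}$.

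Let $g$ be a unit vector in the span of the first $j$ Dirichlet eigenfunctions of that interval, extended by zero. Then $\|g'\|\le\pi j/\ell$, and Jensen's inequality gives
$$\langle Tg,g\rangle\ge\pi e^{-\pi\|g'\|}\ge\pi e^{-\pi^2j/\ell}.$$
The exponential factor in $q$ reduces eigenvalues by at most a factor $e$. So the $j$th eigenvalue of the compression of $Q$ is at least $e^{-\pi^2j/\ell}$, and
$$\tau_d(Q)\ge\frac\ell{\pi^2}e^{-\pi^2(d+1)/\ell}\ge\frac1{16}e^{-\pi^2(d+1)/\ell}\operatorname{tr}Q.$$
Thus $D(4^{-k})+1\ge\pi^{-2}(k-2)\ell\log4$. This is at least a universal multiple of $k\log(eM/x_0)$.

*Other terms.* Assume $\gamma=\beta_0+\Lambda_0>0$ and put
$$\kappa_0=\frac k{4M},\quad\kappa=\kappa_0+\Lambda_0^2,\quad n=\Big\lfloor\frac{\gamma\sqrt\kappa\,M}{4\pi}\Big\rfloor,\quad\omega_j=\frac{4\pi j}M,\quad\omega_j'=\frac{\beta_0}\gamma\,\omega_j.$$
Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $W$ be a standard Brownian motion in this space. Let $Z$ be the stationary solution of $dZ^j=(-\kappa+i\omega_j')Z^jdt+dW^j$. Its covariance is $I/(2\kappa)$. Define
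$$\langle\sigma(x),z\rangle=\sum_{j=1}^n\operatorname{Re}\big(e^{(-\kappa_0+i\omega_j)x}z_j\big),\qquad f_t(x)=-\tfrac12|v(x)|^2+\langle\sigma(x),Z_t\rangle.$$
Then (2.1) and (2.2) hold with $\lambda^j=(\kappa_0-\kappa+i(\omega_j'-\omega_j))Z^j$. This is linear in an Ornstein–Uhlenbeck process, so it defines an equivalent martingale measure on finite horizons.

We have $Q(\phi)=|\sigma[\phi]|^2$ and $C(\psi)=|\sigma[\psi]|^2/(2\kappa)$. Since $\omega_j\le\gamma\sqrt\kappa$,
$$\beta^2\le\max_j\frac{\omega_j'^2}{2\kappa}\le\beta_0^2,\qquad\Lambda^2\le\max_j\frac{\Lambda_0^4+(\omega_j-\omega_j')^2}{2\kappa}\le\Lambda_0^2.$$
The kernel is $q(x,y)=e^{-\kappa_0(x+y)}\sum_j\cos\omega_j(x-y)$, so $\operatorname{tr}Q\le nM$. The functions $\cos\omega_jx$ and $\sin\omega_jx$ are orthogonal on $(M/2,M)$, with squared norm $M/4$. Hence the compression of $Q$ has $2n$ eigenvalues of size at least $e^{-k/2}M/4$.

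If $n\ge1$, it follows that $\tau_n(Q)>4^{-k}\operatorname{tr}Q$. In all cases,
$$D(4^{-k})+1\ge n+1\ge\frac{\gamma M(\sqrt{\kappa_0}+\Lambda_0)}{8\pi}.$$
This is at least a universal multiple of $\beta_0\sqrt{kM}+\Lambda_0(\Lambda_0+\beta_0)M$. ∎

The next proof uses three classical results.

- **Widder [19].** If $g$ is continuous on $(0,2M)$ and $g(x+y)$ is a positive semidefinite kernel on $(0,M)$, then $g(u)=\int e^{-\kappa u}\nu(d\kappa)$ for a positive measure $\nu$ on $\mathbb R$.
- **Gantmacher and Krein [6]; see also [13].** Suppose that all minors of order at most $p$ of a positive semidefinite matrix are strictly positive. Then its $p$ largest eigenvalues are simple, and the $j$th eigenvector has exactly $j-1$ sign changes for $j\le p$.
- **Zolotarev, with the estimate of [2, Section 3].** For $0<a<b$ and $d\in\mathbb N$ there are distinct $z_1,\dots,z_d\in[a,b]$ such that $\mathcal B(z)=\prod_j\frac{z-z_j}{z+z_j}$ satisfies
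$$\max_{[a,b]}|\mathcal B|^2\le4\exp\big(-\pi^2d/\log(4b/a)\big).\tag{C.4}$$

*Proof of Theorem 3.4.* (i) By (2.4), the pair $(C,Q+C)$ satisfies (C.1) with $\gamma=\Lambda=\frac12$. Apply Theorem C.1 to the direct sum of volatility curves for $Q$ and $C$. It shows that the kernels $c$ of $C$ and $q$ of $Q$ are smooth on $(0,M)^2$.

Now (2.4) reads $\partial_xc=-q/2$, and by symmetry $\partial_yc=-q/2$. Hence $c(x,y)=g(x+y)$ and $q(x,y)=-2g'(x+y)$ for some $g$. Widder's theorem represents $g$ and $-2g'$ by positive measures $\nu$ and $\mu$. By uniqueness of Laplace transforms, $\mu(d\kappa)=2\kappa\,\nu(d\kappa)$. So $\nu$ has no mass on $(-\infty,0)$.

(ii) Put $h_\kappa(z)=\int_0^ze^{-\kappa u}du$. By (i),
$$Y_{ij}=w_iw_j\int h_\kappa(x_i)h_\kappa(x_j)\,\varrho(d\kappa),\qquad\varrho=\nu\ \text{ or }\ \varrho=\mu.$$
We interpolate at the zeros of $\mathcal B$, as in [5]. Fix $x\in[a,b]\setminus\{z_1,\dots,z_d\}$ and $\kappa>0$. The function
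$$z\mapsto\frac{h_\kappa(z)}{\mathcal B(z)}\,\frac{4x^2}{(z+x)^2(z-x)}$$
is $O(|z|^{-2})$ in the right half-plane, where its only poles are at $x,z_1,\dots,z_d$. Also $|\mathcal B|=1$ on the imaginary axis. The residue theorem therefore gives real numbers $l_j(x)$, independent of $\kappa$, such that with $p=\kappa x$,
$$\Big|h_\kappa(x)-\sum_jl_j(x)h_\kappa(z_j)\Big|\le\frac{2|\mathcal B(x)|}{\pi\kappa}\int_{\mathbb R}\frac{|1-e^{-ipu}|}{(1+u^2)^{3/2}}\,du.$$
We have $\int(1+u^2)^{-1}du=\pi$ and
$$\int_{\mathbb R}\frac{|1-e^{-ipu}|^2}{(1+u^2)^2}\,du=\pi\big(1-(1+p)e^{-p}\big)\le\pi(1-e^{-p})^2.$$
Cauchy–Schwarz now gives
$$\Big|h_\kappa(x)-\sum_jl_j(x)h_\kappa(z_j)\Big|\le2|\mathcal B(x)|\,h_\kappa(x).$$
This extends to $\kappa=0$ by continuity, and to $x=z_i$ with $l_j(z_i)=\delta_{ij}$.

So every vector $(w_ih_\kappa(x_i))_i$ has relative distance at most $2\max|\mathcal B|$ from the span of the $d$ vectors $(w_il_j(x_i))_i$. Square, integrate against $\varrho$ and use (C.4) to obtain the bound.

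For $0<y_1<\dots<y_r$ and $0\le\kappa_1<\dots<\kappa_r$, subtracting consecutive rows gives
$$\det[h_{\kappa_l}(y_j)]=\int_{0<u_1<y_1<u_2<\dots<u_r<y_r}\det[e^{-\kappa_lu_j}]\,du.$$
This is nonzero, with sign $(-1)^{r(r-1)/2}$. The support of $\varrho$ has at least $\operatorname{rank}Y$ points. By the Cauchy–Binet formula, all minors of $Y$ of order at most $\operatorname{rank}Y$ are strictly positive. The theorem of Gantmacher and Krein applies.

(iii) By (i), $Q_n$ is a positive mixture of matrices $u_yu_y^\top$, where $u_y=(y^j)_{0\le j<n}$ and $0<y\le1$. It suffices to approximate all $u_y$ from one $d$-dimensional space.

Let $\rho=\sqrt{1-1/n}$. Apply (C.4) to $[\frac{1-\rho}{1+\rho},1]$, whose endpoints have ratio at most $4n$. Put $\zeta_i=(1-z_i)/(1+z_i)$ and $\zeta=\rho y$. By the reproducing kernel formula in the Hardy space, the squared $\ell^2$ distance of $(\zeta^j)_{j\ge0}$ from the span of the sequences $(\zeta_i^j)_{j\ge0}$ is
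$$\frac1{1-\zeta^2}\prod_i\Big(\frac{\zeta-\zeta_i}{1-\zeta\zeta_i}\Big)^2=\frac1{1-\rho^2y^2}\,\mathcal B\Big(\frac{1-\zeta}{1+\zeta}\Big)^2.$$
Keep the coordinates $j<n$ and divide the $j$th by $\rho^j$. This turns $(\zeta^j)$ into $u_y$ and increases the squared error by at most the factor $\rho^{-2(n-1)}\le e$. Finally,
$$(1-\rho^2y^2)|u_y|^2=1-y^{2n}+\frac1n\sum_{j=1}^ny^{2j}\ge1.$$
The relative squared error is therefore at most $e\max|\mathcal B|^2$, and (C.4) completes the proof. ∎

*Proof of Theorem 3.6.* Constants implied by $\lesssim$ depend only on $K,\bar\sigma,M$. We pass to prices, for which the no-arbitrage condition is linear.

*Step 1: approximation of prices.* Put $r_t=f_t(0)$. The bond price dynamics implied by (2.2), see [9], have the weak form
$$dP_t[\phi]=\big(P_t[G\phi]+r_tP_t[\phi]\big)dt-\langle(P_tv_t)[\phi],dW_t+\lambda_tdt\rangle.$$
Let $F=-\partial_xP=Pf$ and $\eta=\partial_x(Pv)=P(\sigma-fv)$. Since $F[\phi]=P[\phi']$,
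$$dF_t[\phi]=\big(F_t[G\phi]+r_tF_t[\phi]+\langle\eta_t[\phi],\lambda_t\rangle\big)dt+\langle\eta_t[\phi],dW_t\rangle.$$
Apply (2.4) to $F$, with second moments in place of covariances. The resulting forms satisfy
$$|A^F(\phi,\psi)|\le\beta_P\sqrt{Q^F(\phi)C^F(\psi)},\qquad|R^F(\phi,\psi)|\le\Big(K\sqrt{C^F(\phi)}+\bar\lambda\sqrt{Q^F(\phi)}\Big)\sqrt{C^F(\psi)}.$$
So the pair $(C^F,Q^F+C^F/M)$ satisfies (C.1) with $\beta=\beta_P$ and $\Lambda=\bar\lambda+(KM+\frac12)/\sqrt M$. A volatility curve for $Q^F+C^F/M$ is $(\eta_0,F_0/\sqrt M)$.

From now on we omit the time index $0$, and $\|\cdot\|$ is the norm of $L^2(x_0,M)$. Theorem C.1 gives a partition with $km\lesssim\mathcal N_k(\beta_P,\bar\lambda)$ and
$$\mathbb E\Delta^2\lesssim4^{-k},\qquad\Delta:=\|F-\Pi F\|+\|\eta-\Pi\eta\|.$$

*Step 2: return to forward rates.* With $u(x)=\int_0^x\eta$ we have $\sigma=\eta/P+Fu/P^2$. Define
$$\tilde P(x)=P(x_0)-\int_{x_0}^x\Pi F,\qquad\tilde u(x)=u(x_0)+\int_{x_0}^x\Pi\eta.$$
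These differ from $P$ and $u$ by at most $\sqrt M\Delta$, uniformly in $x$.

Let $p_0=e^{-KM}$, so that $p_0\le P\le1/p_0$. On the event $E=\{\sqrt M\Delta\le p_0/2\}$, the function $\tilde P$ takes values in $[p_0/2,2/p_0]$. For a suitable $n\lesssim k$, the polynomial
$$\chi(p)=\frac{p_0}2\sum_{j<n}\Big(1-\frac{p_0p}2\Big)^j$$
is within $2^{-k}$ of $1/p$ on this interval. Put
$$\tilde\sigma=1_E\big(\chi(\tilde P)\,\Pi\eta+\chi(\tilde P)^2\,\tilde u\,\Pi F\big).$$
This is a piecewise polynomial of degree less than $2nk$.

The norms $\|\Pi\eta\|$ and $\|\Pi F\|$ and the supremum of $|\tilde u|$ are $\lesssim1$ on every path. So is the supremum of $|\chi(\tilde P)|$ on $E$. Hence $\|\sigma-\tilde\sigma\|\lesssim\Delta+2^{-k}$ on $E$. Off $E$ we have $\|\sigma\|\lesssim1\lesssim\Delta$. Thus $\mathbb E\|\sigma-\tilde\sigma\|^2\lesssim4^{-k}$. The approximating space has dimension $2nkm\lesssim k\,\mathcal N_k(\beta_P,\bar\lambda)$, and (1.2) gives the claim. ∎

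*Proof of Theorem 3.7.* (i) Assume $\mathcal E<\infty$ and put $\epsilon=K\sqrt{\mathcal E/2}$. We use the notation from the proof of Theorem C.1. Choose $\phi$ unimodal and bounded by $2/\delta$, so that $\int y|\phi'(y)|dy\le4$. Put
$$g_0(x)=\int\phi(y)|s(x+y)|\,dy,\qquad g_1(x)=\int y|\phi'(y)|\,|s(x+y)|\,dy,$$
where $|s(x)|^2=\mathbb E|\sigma_0(x)|^2$. Then $e_0\le g_0$, $\int g_0^2\le\operatorname{tr}Q$ and $\int g_1^2\le16\operatorname{tr}Q$.

Since $|v+\lambda|\le\Lambda_1$, we have $\|\alpha[\phi_x]\|_{L^2(\mathbb P)}\le\Lambda_1g_0$. Moreover,
$$\alpha[G\phi_x]=\langle\sigma[G\phi_x],v(x)+\lambda\rangle-\int\phi'(y)\langle\sigma(x+y),v(x+y)-v(x)\rangle\,dy.$$
Hence $\|\alpha[G\phi_x]\|_{L^2(\mathbb P)}\le\Lambda_1e_1+\bar\sigma g_1$.

By antisymmetry and (2.5), $|A(\phi_x,G\phi_x)|=|A(G\phi_x,\phi_x)|\le\epsilon e_1$. Identity (2.4) for the pair $(\phi_x,G\phi_x)$ gives $c_1^2\le(\frac12g_0+\epsilon)e_1+\Lambda_1g_0c_1$. Therefore
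$$c_1^2\le(g_0+2\epsilon)e_1+\Lambda_1^2g_0^2.$$
For the pair $(G\phi_x,G\phi_x)$, using $\bar\sigma\le\Lambda_1/M$, it gives
$$(c_1^2)'\le-e_1^2+2c_1(\Lambda_1e_1+\bar\sigma g_1)\le-\tfrac12e_1^2+3\Lambda_1^2c_1^2+g_1^2/M^2.$$

Let $w(x)=(1/x+\Lambda_1^2)^{-1}$. Then $w\le M$, $w\Lambda_1^2\le1$ and $(w^2)'+3\Lambda_1^2w^2\le3w$. Multiply the last display by $w^2$ and integrate by parts:
$$\frac12\int w^2e_1^2\le3\int wc_1^2+16\operatorname{tr}Q\le\frac14\int w^2e_1^2+9\int(g_0+2\epsilon)^2+19\operatorname{tr}Q.$$
Letting $\delta\to0$, we obtain
$$\int_0^Mw^2|s'|^2\le148\,(\operatorname{tr}Q+K^2M\mathcal E).\tag{C.5}$$

Let $\ell=\int_{x_0}^M1/w\le\log(M/x_0)+\Lambda_1^2M$. If $d<\ell$, the claim is trivial. Otherwise split $[x_0,M]$ into $d$ intervals $J=[y,y']$ with $\int_J1/w=\ell/d\le1$. Then $y'\le ey$, so $|J|\le w(y')\ell/d\le e\,w(y)\ell/d$. If $s_J$ is the mean of $s$ on $J$, Poincaré's inequality gives
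$$\int_J|s-s_J|^2\le\frac{|J|^2}{\pi^2}\int_J|s'|^2\le\frac{e^2\ell^2}{\pi^2d^2}\int_Jw^2|s'|^2.$$
Sum over $J$ and use (C.5), (1.2) and $148e^2/\pi^2<111$.

(ii) Let $n$ be a power of two with $8e^8d\le n<16e^8d$. By the Rudin–Shapiro construction [17], there are signs $\epsilon_j$ such that
$$g(z)=n^{-1/2}\sum_{j=n+1}^{2n}\epsilon_j\cos jz$$
satisfies $|g|\le\sqrt2$. Put $\omega=4\pi/M$ and $\varsigma^2=1/(n^2M)$. Let $Z_t=Z_0+\omega t+\varsigma W_t$ modulo $2\pi$, with $Z_0$ uniform and independent of $W$.

Price bonds with the short rate $\delta g(Z_t)$ and $\lambda=0$. Forward rates are smooth functions of $(x,Z_t)$, and they are weighted averages of future short rates. So Assumption A.2 holds with $K=\sqrt2\,\delta$.

As $\delta\to0$ with $n$ fixed, $f_t(x)/\delta$ converges to $\mathbb E[g(Z_{t+x})\mid Z_t]$, uniformly together with its derivative in $Z_t$. Hence $\Lambda_1\to0$, and $Q/\delta^2$ converges in trace norm to the operator $Q_0$ with kernel
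$$\frac1n\sum_{j=n+1}^{2n}\kappa_je^{-\kappa_j(x+y)}\cos j\omega(x-y),\qquad\kappa_j=\frac{\varsigma^2j^2}2\in\Big[\frac1{2M},\frac2M\Big].$$
On $(M/2,M)$ its trace is at least $e^{-4}/4$. To bound its norm there, expand $e^{-\kappa_jx}$ in a power series and apply the inequalities of Minkowski and Bessel. For $h\in L^2(M/2,M)$ this gives
$$Q_0(h)\le\frac2{nM}\Big(\sum_{l\ge0}\frac{(2/M)^l}{l!}\sqrt{M/2}\,\|x^lh\|\Big)^2\le\frac{e^4}n\|h\|^2.$$
So $\tau_d(Q_0)\ge e^{-4}/4-e^4d/n\ge e^{-4}/8$. For small $\delta$ we obtain $\tau_d(Q)\ge e^{-4}K^2/18$ and $\Lambda_1^2M\le1$.

Time reversal changes $\omega$ into $-\omega$. Relative entropy decreases under measurable maps, so $\mathcal E\le2\omega^2/\varsigma^2=32\pi^2n^2/M$.

Finally, use this market with probability $p=M\mathcal E_0/(32\pi^2n^2)\le1$, and use $f\equiv0$ otherwise, the choice being made at time $0$. This multiplies $Q$ by $p$, and by convexity of relative entropy it gives $\mathcal E\le\mathcal E_0$. Since $n<16e^8d$, the claim follows. ∎

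## References

1. A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114 (2015), 158101.
2. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38 (2017), 1227–1248.
3. R. K. Crump and N. Gospodinov. On the factor structure of bond returns. *Econometrica* 90 (2022), 295–314.
4. D. Filipović, M. Pelger and Y. Ye. Shrinking the term structure. Working paper, 2022, revised 2025.
5. S. D. Fisher and C. A. Micchelli. The n-width of sets of analytic functions. *Duke Math. J.* 47 (1980), 789–801.
6. F. R. Gantmacher and M. G. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems.* AMS Chelsea, 2002.
7. R. S. Goldstein. The term structure of interest rates as a random field. *Rev. Financ. Stud.* 13 (2000), 365–384.
8. L. P. Hansen and R. Jagannathan. Implications of security market data for models of dynamic economies. *J. Polit. Econ.* 99 (1991), 225–262.
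9. D. Heath, R. Jarrow and A. Morton. Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation. *Econometrica* 60 (1992), 77–105.
10. T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.
11. V. Le Coz and J.-P. Bouchaud. Revisiting elastic string models of forward interest rates. arXiv:2403.18126, 2024.
12. R. Litterman and J. Scheinkman. Common factors affecting bond returns. *J. Fixed Income* 1 (1991), 54–61.
13. R. Lord and A. Pelsser. Level–slope–curvature: fact or artefact? *Appl. Math. Finance* 14 (2007), 105–130.
14. L. Oberreiter, U. Seifert and A. C. Barato. Universal minimal cost of coherent biochemical oscillations. *Phys. Rev. E* 106 (2022), 014106.
15. N. Ohga, S. Ito and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Phys. Rev. Lett.* 131 (2023), 077101.
16. S. Otsubo, S. Ito, A. Dechant and T. Sagawa. Estimating entropy production by machine learning of short-time fluctuating currents. *Phys. Rev. E* 101 (2020), 062106.
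17. W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10 (1959), 855–859.
18. D. Schroers. Dynamically consistent analysis of realized covariations in term structure models. arXiv:2406.19412, 2024.
19. D. V. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. Amer. Math. Soc.* 40 (1934), 321–326.
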